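\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\hat\theta}
\newcommand{\hf}{\hat f^{(n)}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}

\title{The rate of convergence of the pattern maximum likelihood estimator for an arbitrary probability mass function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the pattern (or profile) maximum likelihood estimator of the ordered species frequencies in a population with possibly infinitely many species. For every distribution and every sample size we bound its $L_1$ error by the solution of an explicit equation. A matching lower bound shows that the estimator is minimax, up to a constant, over all classes defined by bounds on the tail sums simultaneously. For frequencies of order $x^{-\kappa}$ the rate is $(n\log n)^{-(1-1/\kappa)}$ if $1<\kappa<2$, which is faster than that of the ordered empirical frequencies, $n^{-1/2}\log n$ if $\kappa=2$, and $n^{-1/2}$ if $\kappa>2$. When the square roots of the frequencies are summable we also obtain the exact almost sure rate and, if there are no ties, a central limit theorem in $\ell^1$.
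\end{abstract}

\section{Introduction}

Suppose that $n$ animals are drawn at random from a population, and that all we can record is which of them belong to the same species. We want to recover the list $\theta_1\ge\theta_2\ge\dots$ of population frequencies, whose length is unknown and may be infinite. This paper is about how well maximum likelihood does so in the $L_1$ norm.

The \emph{naive estimator} lists the sample frequencies in decreasing order. It ignores the unseen species, although their total mass can be estimated, cf.\ Good \cite{good}. Orlitsky et al.\ \cite{osvz} proposed instead to maximize the probability of the unlabelled data, which gives the \emph{pattern maximum likelihood estimator} (PML) $\hth$. Anevski, Gill and Zohren \cite{agz} proved that it is strongly consistent. Their main theorem is the inequality
\begin{equation}\label{eq:agz}
P^{n,\theta}(\|\hth-\theta\|_1>\delta)\le\frac{1+o(1)}{\sqrt3\,n}
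\exp\Big(\pi\sqrt{2n/3}-\frac{n\delta^2}{128r^2}\Big),
\qquad\text{where }\sum_{x>r}\theta_x\le\frac\delta4 .
\end{equation}
It gives a rate of at best $n^{-1/4}$. They asked whether this is the true almost sure rate of the PML, and what the optimal rate is.

Later work on the $L_1$ error has mostly concerned the worst case over distributions with at most $k$ species. Valiant and Valiant \cite{vv} showed that a sample of order $k/\log k$ is then enough for a fixed accuracy. Han, Jiao and Weissman \cite{hjw} found the minimax risk to be of order $\sqrt{k/(n\log n)}+\sqrt{k/n}\wedge n^{-1/3}$ for $k\le n\log n$, up to a factor $n^{o(1)}$ in the second term. Acharya et al.\ \cite{ados} showed that the PML competes with any other estimator, at the price of a factor $e^{3\sqrt n}$ in the error probability. Hao and Orlitsky applied this to the $L_1$ error in \cite{ho19}, and gave a distribution dependent form of the price in \cite{ho20}. The strongest result we know is due to Han and Shiragur \cite{hs}. They lowered the exponent of the price to almost $n^{1/3}$, and obtained the error $O(\sqrt{k/(n\log n)}+n^{-1/3+\eta})$ for the PML, for every $\eta>0$. Han \cite{han} proved that this exponent cannot be lowered further in general, and also bounded the risk of the PML by $\sqrt{k/n}$ times a power of $\log n$. For a different estimator, based on Poisson mixtures, Ma and Yang \cite{my} obtained among other results the rate $n^{-1/2}$ for a fixed distribution of finite support.

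We give a bound for each individual $\theta$, with no assumption on its support and no restriction on the accuracy. Let $\eps_n(\theta)$ be the positive solution of
\begin{equation}\label{eq:rate}
\eps=\sum_{x:\theta_x>0}\min\bigg\{\theta_x,\ \sqrt{\frac{\theta_x}{n\log(e+\eps/\theta_x)}}\bigg\}.
\end{equation}
Our main result, Theorem \ref{thm:upper}, replaces \eqref{eq:agz} by
\[
P^{n,\theta}(\|\hth-\theta\|_1>C\delta)\le 2e^{-2n\delta^2}+e^{-\sqrt{n\delta}}
\qquad\text{for all $n$ and all }\delta\ge\eps_n(\theta),
\]
with a universal constant $C$. Theorem \ref{thm:lower} shows that, up to a constant, no estimator improves on this rate over any class defined by upper bounds on the tail sums $\sum_{x>r}\theta_x$. The distributions with at most $k$ species form one such class, and those with a given power law tail form another. Theorem \ref{thm:limit} shows that if $\sum\sqrt{\theta_x}<\infty$ then the PML obeys the same law of the iterated logarithm as the empirical distribution with known labels. If there are no ties it also has the same Gaussian limit.

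Several ideas in the proofs come from earlier work. Combining tests with a count of candidate estimates is the method of \cite{agz,ados}, and in general form it goes back to Le Cam \cite{lecam}. Rounding the PML to a grid is used in \cite{css,hs}. Approximating Lipschitz functions by expectations of functions of Poisson counts is used in \cite{vv,hjw,hs}, and Lemma \ref{lem:approx} is a one-sided, variable resolution relative of the approximation theorem of \cite{hs}. The lower bound combines Assouad's method with oscillating perturbations of the kind used in deconvolution \cite{fan}, which play the role of the moment matching priors of \cite{hjw}. What we add is a localization. The equation \eqref{eq:rate} singles out a weight function that controls at once the number of candidates, the loss in rounding and the variance of the tests. An inequality for the unobserved counts shows that the PML has small total weight whenever the sample does.

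In Section \ref{sec:model} we describe the model, and in Section \ref{sec:property} we prove the inequality for the unobserved counts. Section \ref{sec:rates} contains the rates for the PML and for its sieved version, their optimality, and a comparison with the naive estimator. Section \ref{sec:disc} is a discussion. The approximation lemma is proved in Appendix \ref{app:approx} and the lower bound in Appendix \ref{app:lower}.

\section{The model, the data and the estimators}\label{sec:model}

\subsection{Estimation in the extended model}

We work in the extended model of \cite{osvz,agz}. Let $\Theta$ be the set of sequences $\phi_1\ge\phi_2\ge\dots\ge0$ with sum at most one, and put $\phi_0=1-\sum_{x\ge1}\phi_x$. Under $\phi$, each animal independently belongs to species $x\ge1$ with probability $\phi_x$. With probability $\phi_0$ it comes from the \emph{blob}, and is then the only sampled member of its species. The data are the numbers $N=(N_1,N_2,\dots)$ of animals of the different species, in decreasing order and followed by zeros. Thus $N$ is a partition of $n$, and we write $P^{n,\phi}$ for its law.

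A PML is a maximizer of $P^{n,\phi}(N)$ over $\Theta$. One exists for every $N$, by \cite[Theorem 1]{agz}, and $\hth$ denotes any choice of it. The true parameter $\theta$ is assumed \emph{proper}, that is, $\theta_0=0$. Sums over $x$, and norms, run over $x\ge1$ unless otherwise stated. The letters $c,C$ denote positive universal constants that may change from line to line.

For a summable nonnegative sequence $v$, let $Tv$ be its decreasing rearrangement and let $M_v(u)=\#\{x:v_x>u\}$. Writing $v_x=\int_0^\infty1\{v_x>u\}\,du$ gives the familiar relations
\begin{equation}\label{eq:contr}
\|Tv-Tv'\|_1=\int_0^\infty|M_v(u)-M_{v'}(u)|\,du\le\|v-v'\|_1 .
\end{equation}
Let $X_x$ be the unobserved number of sampled animals of species $x$, and $f^{(n)}=X/n$. Then $N=TX$, and the naive estimator is $\hf=N/n$.

We shall use McDiarmid's inequality \cite{mcd}: if a function $V$ of $n$ independent variables changes by at most $\ell$ when one of them is changed, then $P(V>EV+t)\le\exp(-2t^2/(n\ell^2))$.

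\subsection{Poisson sampling}

An \emph{intensity} is a nonnegative sequence $\nu=(\nu_x)_{x\ge0}$ with finite total $|\nu|=\sum_{x\ge0}\nu_x$. Let $Z_x$, $x\ge0$, be independent Poisson variables with means $\nu_x$. Let $\Pi(Z)$ be the partition whose parts are the nonzero $Z_x$, $x\ge1$, together with $Z_0$ ones, and let $Q_\nu$ be its law. If $N$ is a partition of $n$, then
\[
Q_\nu(N)=e^{-|\nu|}\frac{|\nu|^n}{n!}\,P^{n,\phi}(N),\qquad \phi=T(\nu_1,\nu_2,\dots)/|\nu| .
\]
Throughout we write
\[
\mu=n\theta,\qquad\lambda=n\hth ,
\]
including the coordinate $0$. Since $e^{-t}t^n$ is maximal at $t=n$, and $n!\le e\sqrt n\,(n/e)^n$, we have
\begin{equation}\label{eq:poisson}
Q_\nu(N)\le Q_\lambda(N)\ \text{ for every intensity }\nu,\qquad P^{n,\theta}(N)\le e\sqrt n\,Q_\mu(N).
\end{equation}

\subsection{The rate}

Let $\Psi(\eps)$ be the right hand side of \eqref{eq:rate}. It is continuous and nonincreasing with values in $(0,1]$, so \eqref{eq:rate} has a unique solution $\eps_n(\theta)\in(0,1]$. The function $u\log(e+\eps/u)$ increases in $u$, and is at most $2$ when $u,\eps\le1$. Hence
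\begin{equation}\label{eq:sandwich}
\frac1{\sqrt{2n}}\le\eps_n(\theta)\le\bar\eps_n(\theta):=\sum_x\min\{\theta_x,\sqrt{\theta_x/n}\}.
\end{equation}
The quantity $\bar\eps_n(\theta)$ tends to zero by dominated convergence. It is the usual bound on the order of $E\|f^{(n)}-\theta\|_1$, cf.\ \cite{bk}.

\section{A property of the pattern maximum likelihood estimator}\label{sec:property}

Fix $N$ and a PML. Let $Y=(Y_x)_{x\ge0}$ have the conditional law of $Z$ given $\Pi(Z)=N$, under the intensity $\lambda$, and write $P^*$ and $E^*$ for this law. Thus $Y$ represents the unobserved counts according to the fitted model. The identity $E^*Y_x=\lambda_x$ below is the known fixed point equation of the EM algorithm, cf.\ \cite[Appendix B]{agz}. Global maximality gives more.

\begin{lemma}\label{lem:sub}
If $s_x>0$ for $x\ge0$, and only finitely many $s_x$ differ from one, then
\begin{equation}\label{eq:sub}
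E^*\prod_{x\ge0}s_x^{Y_x}\le\exp\sum_{x\ge0}\lambda_x(s_x-1).
\end{equation}
In particular $E^*Y_x=\lambda_x$ and $E^*Y_x(Y_x-1)\le\lambda_x^2$, so that $Y_x$ has variance at most $\lambda_x$.
\end{lemma}

\begin{proof}
Put $\nu_x=s_x\lambda_x$. The left side of \eqref{eq:sub} divided by the right side is $Q_\nu(N)/Q_\lambda(N)$, which is at most one by \eqref{eq:poisson}. Thus the smooth function $e^{\lambda_x(s-1)}-E^*s^{Y_x}$ is nonnegative and vanishes at $s=1$. There its first derivative is zero and its second derivative is nonnegative.
\end{proof}

Call $a:[0,\infty)\to[0,\infty)$ a \emph{weight} if $a$ is nondecreasing, $a(u)/u$ is nonincreasing, and $a(u)=a(1)u$ on $[0,1]$. The total weight of an intensity is
\[
a[\nu]=a(1)\nu_0+\sum_xa(\nu_x).
\]

\begin{lemma}\label{lem:weight}
Let $a$ be a weight, and let $V$ be a nonnegative integer valued variable with mean $u$ and variance at most $u$. Then $a(u)/16\le Ea(V)\le2a(u)$. Consequently
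\begin{equation}\label{eq:weight}
a[\lambda]\le16\sum_ia(N_i)\quad\text{for every }N,\qquad E\sum_ia(N_i)\le2a[\mu].
\end{equation}
\end{lemma}

\begin{proof}
We may assume $u>0$. The upper bound follows from $a(v)\le a(u)(1+v/u)$. If $u\ge1$, the Paley--Zygmund inequality gives $P(V\ge u/2)\ge u^2/(4EV^2)\ge1/8$, and $a(u/2)\ge a(u)/2$. If $u<1$, then $P(V\ge1)\ge u^2/EV^2\ge u/2$, so $Ea(V)\ge a(u)/2$.

For \eqref{eq:weight}, apply the lower bound to each $Y_x$ in the identity $\sum_ia(N_i)=a(1)Y_0+\sum_xa(Y_x)$, and apply the upper bound to each of the binomial variables $X_x$.
\end{proof}

\section{Consistency results}\label{sec:rates}

\subsection{The rate for the PML estimator}\label{sec:upper}

Fix $\delta$ with $\eps_n(\theta)\le\delta\le1$ and put $\rho=n\delta$. We aim to show that $\|\lambda-\mu\|_1\le C\rho$ with high probability. The parts of the intensities above the level $\rho$ are handled directly by Lemma \ref{lem:sub}. For the parts below, we first replace $\lambda$ by one of $e^{C\sqrt\rho}$ candidates, in Lemma \ref{lem:net}. We then show, in Lemmas \ref{lem:approx} and \ref{lem:test}, that a candidate far from $\mu$ is unlikely to have a large likelihood.

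By \eqref{eq:sandwich}, $\sqrt{n/2}\le\rho\le n$. In the three lemmas we assume that $n$, and hence $\rho$, exceeds a suitable universal constant. Define
\begin{equation}\label{eq:omega}
L(u)=\log(e+\rho/u),\qquad\omega(u)=\min\{u,\sqrt{u/L(u)}\},\qquad\omega(0)=0 .
\end{equation}
Then $\omega$ is nondecreasing, $\omega(u)/u$ is nonincreasing, and $\sum_x\omega(\mu_x)=n\Psi(\delta)$. In this subsection $a$ denotes the weight $a(u)=u\,b(u)^2/\rho$ given by
\[
b(u)=\begin{cases}\rho^{1/8},&u\le1,\\(\rho/u)^{1/8},&1\le u\le\rho,\\(\rho/u)^{1/4},&u\ge\rho,\end{cases}
\qquad\qquad
a(u)=\begin{cases}u\rho^{-3/4},&u\le1,\\(u/\rho)^{3/4},&1\le u\le\rho,\\(u/\rho)^{1/2},&u\ge\rho.\end{cases}
\]
For $u\ge1$ we see directly that $\sqrt\rho\,a(u)\le C\omega(u)$. This extends to $u<1$, because $\omega(u)\ge u\,\omega(1)$ there. Therefore
\begin{equation}\label{eq:budget}
\sum_x\omega(\mu_x)\le\rho,\qquad a[\mu]\le C\sqrt\rho .
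\end{equation}
We call an intensity \emph{ordered} if $\nu_1\ge\nu_2\ge\dots$.

\begin{lemma}\label{lem:net}
Let $B\ge1$. There is a set $\cG$ of at most $e^{(B+C)\sqrt\rho}$ ordered intensities, depending only on $n,\rho,B$, each with $a[\nu]\le B\sqrt\rho+1$, for which the following holds. Whenever $a[\lambda]\le B\sqrt\rho$, some $\nu\in\cG$ satisfies
\[
\nu_x\le\lambda_x\ \text{ for all }x\ge1,\qquad Q_\nu(N)\ge\frac1{4e}\,e^{-B\sqrt\rho}\,Q_\lambda(N).
\]
\end{lemma}

\begin{proof}
Define a grid by $u_0=1/n$ and $u_{i+1}=u_i+\sqrt{u_ia(u_i)}$. Let $\cG$ consist of the ordered intensities such that $\nu_0\in\{0,1,\dots,n\}$, every other nonzero coordinate is a grid point, and $\sum_xa(\nu_x)\le B\sqrt\rho$, $a[\nu]\le B\sqrt\rho+1$. Summing $\exp(B\sqrt\rho-\sum_xa(\nu_x))$ over all possible multiplicities of the grid points gives
\[
|\cG|\le(n+1)\,e^{B\sqrt\rho}\prod_i(1-e^{-a(u_i)})^{-1}.
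\]
An interval $[U,2U)$ contains at most $1+\sqrt{U/a(U)}\le2\sqrt\rho/b(U)$ grid points. Take $U=2^l\rho$ with $l\in\mathbb Z$, and separate the ranges $U\ge\rho$, $1\le U<\rho$ and $1/(2n)<U<1$. Using $(1-e^{-t})^{-1}\le1+1/t$ in the last two, we bound the logarithm of the product by
\[
C\sqrt\rho\,\Big(\sum_{l\ge0}2^{l/4}e^{-2^{l/2}}+\sum_{l<0}2^{l/8}|l|+\rho^{-1/8}\log^2n\Big)\le C\sqrt\rho .
\]
This proves the bound on $|\cG|$.

Let $I=\{x\ge1:\lambda_x\ge1/n\}$. For $x\in I$ let $\nu_x$ be $\lambda_x$ rounded down to the grid, so that $(\lambda_x-\nu_x)^2/\nu_x\le a(\lambda_x)$. Move all other species into the blob, and round the intensity of the blob up to an integer. Since $a$ is linear on $[0,1]$ and $a(1)\le1$, the resulting $\nu$ belongs to $\cG$.

Let $A$ be the event that $Y_x\le1$ for all $x\ge1$ outside $I$. By Lemma \ref{lem:sub},
\begin{equation}\label{eq:merge}
P^*(A^c)\le\frac12\sum_{x\notin I}\lambda_x^2\le\frac12 .
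\end{equation}
The likelihood ratio of the counts for the rounding in $I$ is
\[
W=\prod_{x\in I}(\nu_x/\lambda_x)^{Y_x}e^{\lambda_x-\nu_x}.
\]
On $A$, moving the other species into the blob does not change the partition. The final rounding adds no animal with probability at least $e^{-1}$. Hence $Q_\nu(N)\ge e^{-1}Q_\lambda(N)E^*(W1_A)$. By the Cauchy--Schwarz inequality, $E^*(W1_A)\ge P^*(A)^2/E^*W^{-1}$, and \eqref{eq:sub} gives
\[
E^*W^{-1}\le\exp\sum_{x\in I}\frac{(\lambda_x-\nu_x)^2}{\nu_x}\le e^{a[\lambda]}\le e^{B\sqrt\rho}.\qedhere
\]
\end{proof}

The test statistics are provided by the next lemma, which is proved in Appendix \ref{app:approx}.

\begin{lemma}\label{lem:approx}
Let $h$ be a $1$-Lipschitz function on $[0,\infty)$ that vanishes at $0$ and is constant on $[\rho,\infty)$. There is a real sequence $g$, with $g(0)=0$ and $|g(j+1)-g(j)|\le Cb(j+1)$ for $j\ge0$, such that $G(u)=\sum_jg(j)e^{-u}u^j/j!$ satisfies
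\[
h(u)-C\omega(u)\le G(u)\le h(u),\qquad u\ge0 .
\]
\end{lemma}

Since the approximation is from below, we shall only have to sum its error over the true intensities. For an ordered intensity $\nu$ put
\[
d(\nu)=\sum_x(\mu_x\wedge\rho-\nu_x\wedge\rho)_+=\int_0^\rho(M_\mu(u)-M_\nu(u))_+\,du .
\]

\begin{lemma}\label{lem:test}
For every ordered intensity $\nu$,
\[
\sum_N\sqrt{Q_\mu(N)Q_\nu(N)}\le\exp\Big(C\sqrt\rho+Ca[\nu]-\frac{d(\nu)}{2\sqrt\rho}\Big),
\]
where the sum is over the partitions of all nonnegative integers.
\end{lemma}

\begin{proof}
Choose $\eta>0$ with $\int_0^\eta M_\mu\le1$, and let
\[
h(u)=\int_0^u1\{\eta<v<\rho,\ M_\mu(v)>M_\nu(v)\}\,dv .
\]
Then $\sum_xh(\mu_x)-\sum_xh(\nu_x)\ge d(\nu)-1$. Take $g$ from Lemma \ref{lem:approx} and put $S=\sum_ig(N_i)$. Since $G(0)=0$ and $G\le0$ on $[0,\eta]$, we have $g(1)=G'(0)\le0$. With expectations under $Q_\mu$ and $Q_\nu$, it follows from \eqref{eq:budget} that
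\begin{equation}\label{eq:gap}
E_\mu S-E_\nu S=\sum_xG(\mu_x)-\sum_xG(\nu_x)-g(1)\nu_0\ge d(\nu)-C\rho .
\end{equation}

Extend $g$ linearly between the integers. The function $b$ is nonincreasing, and $b(v)\le(u/v)^{1/4}b(u)$ for $v\le u$. So its average between $u$ and any $v\ge0$ is at most $\frac43b(u)$, and
\[
|g(v)-g(u)|\le C_1b(u)|v-u|
\]
for a universal $C_1$. Let $Z,Z'$ be independent Poisson variables with mean $u$, and put $t=2C_1b(u)/\sqrt\rho$. For large $\rho$ we have $t\le1$. Symmetrization and the convexity of $\cosh$ give
\[
E\exp\Big(\pm\frac{g(Z)-Eg(Z)}{\sqrt\rho}\Big)\le E\cosh\frac{g(Z)-g(Z')}{\sqrt\rho}
\le E\cosh\big(t(Z-u)\big)\le e^{ut^2}=e^{4C_1^2a(u)}.
\]
For the contribution $g(1)Z_0$ of the blob the corresponding bound is $\exp(\nu_0g(1)^2/\rho)\le\exp(Ca(1)\nu_0)$. By independence, and Fatou's lemma if there are infinitely many species,
\[
E_\mu e^{-S/\sqrt\rho}\;E_\nu e^{S/\sqrt\rho}\le\exp\Big(Ca[\mu]+Ca[\nu]-\frac{E_\mu S-E_\nu S}{\sqrt\rho}\Big).
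\]
By the Cauchy--Schwarz inequality, the left side is at least the square of the sum in the lemma. Now use \eqref{eq:budget} and \eqref{eq:gap}.
\end{proof}

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that for every proper $\theta$, every $n\ge1$, every choice of PML and every $\delta\ge\eps_n(\theta)$,
\[
P^{n,\theta}(\|\hth-\theta\|_1>C\delta)\le2e^{-2n\delta^2}+e^{-\sqrt{n\delta}} .
\]
Moreover $E\|\hth-\theta\|_1\le C\eps_n(\theta)$.
\end{theorem}

\begin{proof}
The error never exceeds $2$. By \eqref{eq:sandwich} we may therefore assume that $\delta\le1$ and that $n$ is large. We exclude three events.

\emph{The weight of the PML.} The sum $\sum_xa(X_x)$ has mean at most $C\sqrt\rho$, by \eqref{eq:weight} and \eqref{eq:budget}. Changing one animal changes it by at most $a(1)\le\rho^{-1/2}$. So it exceeds its mean by more than $\sqrt\rho$ with probability at most $e^{-2\rho^2/n}=e^{-2n\delta^2}$. Outside this event, \eqref{eq:weight} gives
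\begin{equation}\label{eq:good1}
a[\lambda]\le B\sqrt\rho
\end{equation}
for a universal $B\ge1$.

\emph{Intensities above $\rho$.} Write $\psi(u)=(u-\rho)_+$. If $V$ has mean $u$ and variance at most $u$, then
\begin{equation}\label{eq:high}
E|\psi(V)-\psi(u)|\le C\sqrt\rho\,a(u).
\end{equation}
Indeed, for $u\ge\rho/2$ the left side is at most $\sqrt u$. For $u<\rho/2$ it is at most $E(V-u)^2/(\rho-u)\le2u/\rho\le2a(u)$.

Since $\psi(1)=0$, both $(\psi(X_x))_{x\ge1}$ and $(\psi(Y_x))_{x\ge1}$ have the decreasing rearrangement $(\psi(N_i))_{i\ge1}$. By \eqref{eq:contr},
\[
\sum_x|\psi(\mu_x)-\psi(\lambda_x)|\le\sum_x|\psi(X_x)-\psi(\mu_x)|+E^*\sum_x|\psi(Y_x)-\psi(\lambda_x)| .
\]
The last term is at most $C\rho$ by Lemma \ref{lem:sub}, \eqref{eq:good1} and \eqref{eq:high}. The first sum on the right has mean at most $C\rho$ by \eqref{eq:budget} and \eqref{eq:high}, and one animal changes it by at most $2$. So it exceeds its mean by more than $2\rho$ with probability at most $e^{-2n\delta^2}$. Outside the two events,
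\begin{equation}\label{eq:good2}
\sum_x|\psi(\mu_x)-\psi(\lambda_x)|\le C\rho .
\end{equation}

\emph{Intensities below $\rho$.} Take $\cG$ from Lemma \ref{lem:net}. The third event is that some $\nu\in\cG$ with $d(\nu)>C_2\rho$ satisfies
\begin{equation}\label{eq:lr}
Q_\nu(N)\ge\frac1{8e}\,e^{-B\sqrt\rho}\,Q_\mu(N).
\end{equation}
By \eqref{eq:poisson}, Markov's inequality for $(Q_\nu/Q_\mu)^{1/2}$ and Lemma \ref{lem:test}, its probability is at most
\[
e\sqrt n\;|\cG|\;\sqrt{8e}\,e^{B\sqrt\rho/2}\,e^{(C-C_2/2)\sqrt\rho}\le e^{-\sqrt\rho},
\]
if the universal constant $C_2$ is large enough. Under \eqref{eq:good1}, the intensity $\nu$ given by Lemma \ref{lem:net} satisfies \eqref{eq:lr}, since $Q_\lambda(N)\ge Q_\mu(N)$. Outside the three events we thus have $d(\lambda)\le d(\nu)\le C_2\rho$.

Finally $\sum_x\lambda_x\le n=\sum_x\mu_x$, and so, by \eqref{eq:good2},
\[
\|\lambda-\mu\|_1\le2\sum_x(\mu_x-\lambda_x)_+\le2d(\lambda)+2\sum_x|\psi(\mu_x)-\psi(\lambda_x)|\le C\rho .
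\]
This is the first assertion. Integration over $\delta$ bounds the expected error by $C(\eps_n(\theta)+n^{-1/2})$, and \eqref{eq:sandwich} gives the second.
\end{proof}

Almost sure statements refer to one infinite i.i.d.\ sequence of animals, with $\hth$ computed from the first $n$ of them.

\begin{corollary}\label{cor:as}
For every proper $\theta$, almost surely $\|\hth-\theta\|_1=O(\eps_n(\theta)+\sqrt{n^{-1}\log n})$.
\end{corollary}

\begin{proof}
With $\delta=\eps_n(\theta)+\sqrt{n^{-1}\log n}$ the bound of Theorem \ref{thm:upper} is summable in $n$.
\end{proof}

\subsection{The rate for the sPML estimator}

The \emph{sieved PML} (sPML) of \cite{agz} maximizes $P^{n,\phi}(N)$ over those $\phi\in\Theta$ that have $\phi_x=0$ for $x>k_n$. Its rate is derived there for tails that decay at least like a stretched exponential. For a sufficiently large sieve we need no condition on the tail.

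\begin{corollary}\label{cor:sieve}
If $k_n\ge n^2$, then Theorem \ref{thm:upper} and Corollary \ref{cor:as} hold for every sPML.
\end{corollary}

\begin{proof}
Multiplying the coordinates of an intensity by positive numbers does not change its number of species. Hence Lemma \ref{lem:sub} holds for the sPML, and so do Lemmas \ref{lem:weight} and \ref{lem:net}. The only other use of maximality was to obtain \eqref{eq:lr}, and for this $Q_\lambda(N)\ge Q_\mu(N)/2$ is enough. To see that the sPML satisfies this, take an unrestricted PML and move its species of intensity below $1/n$ into the blob. At most $n^2$ species remain, and by \eqref{eq:merge} at least half of the likelihood is kept.
\end{proof}

\subsection{Optimality of the rate}

Call a nonempty set $\cC$ of proper elements of $\Theta$ a \emph{tail class} if, whenever $\theta\in\cC$, it contains every proper $\phi\in\Theta$ with
\begin{equation}\label{eq:major}
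\sum_{x>r}\phi_x\le\sum_{x>r}\theta_x\qquad\text{for all }r\ge1,
\end{equation}
that is, every $\phi$ that majorizes $\theta$. Any collection of upper bounds on the tail sums defines a tail class. Its minimax risk is
\[
\cR_n(\cC)=\inf_{\tilde\theta}\sup_{\theta\in\cC}E\|\tilde\theta-\theta\|_1,
\]
where the infimum is over all $\Theta$-valued estimators based on $N$. These may depend on $\cC$.

\begin{theorem}\label{thm:lower}
Let $\cC$ be a tail class and $\eta=\sup_{\theta\in\cC}(1-\theta_1)$. For every $n\ge1$,
\[
c\,\eta\,\sup_{\theta\in\cC}\eps_n(\theta)\le\cR_n(\cC)\le\sup_{\theta\in\cC}E\|\hth-\theta\|_1\le C\sup_{\theta\in\cC}\eps_n(\theta).
\]
\end{theorem}

The last inequality is Theorem \ref{thm:upper}, and the first is proved in Appendix \ref{app:lower}. The factor $\eta$ matters only for classes in which every member is close to a point mass. In particular, the PML is minimax within one universal factor over all tail classes that contain $(\frac12,\frac12,0,\dots)$.

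\begin{corollary}\label{cor:power}
For $\kappa>1$ and $A>0$, let $\cC_{\kappa,A}$ be the set of proper $\theta$ with $\sum_{x>r}\theta_x\le Ar^{1-\kappa}$ for all $r\ge1$. As $n\to\infty$, the minimax risk and the maximal risk of the PML over $\cC_{\kappa,A}$ are both of exact order
\[
\delta_n=\begin{cases}(n\log n)^{-(1-1/\kappa)},&1<\kappa<2,\\ n^{-1/2}\log n,&\kappa=2,\\ n^{-1/2},&\kappa>2.\end{cases}
\]
If $\kappa\le2$, then also $\|\hth-\theta\|_1=O(\delta_n)$ almost surely, for each $\theta\in\cC_{\kappa,A}$.
\end{corollary}

\begin{proof}
In this proof constants may depend on $\kappa$ and $A$. Every member of the class has $\theta_x\le Cx^{-\kappa}$, and some member has $\theta_x=cx^{-\kappa}$ for $x\ge2$. Each term of $\Psi$ increases with $\theta_x$, and $\Psi$ is nonincreasing in $\eps$. By Theorem \ref{thm:lower} and Corollary \ref{cor:as} it is therefore enough to show that $\Psi(\delta_n)\asymp\delta_n$ when $\theta_x\asymp x^{-\kappa}$.

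For $\kappa>2$ this holds because $\sum x^{-\kappa/2}<\infty$. For $\kappa=2$ we have $\Psi\le\bar\eps_n\le C\delta_n$, and for $x\le n^{1/5}$ the $x$th term of $\Psi(\delta_n)$ is at least $c/(x\sqrt n)$.

For $\kappa<2$ put $k=(n\log n)^{1/\kappa}$ and $k_0=k^{1-1/(2\kappa)}$, so that $\delta_n=k^{1-\kappa}$. When $x\ge k_0$ we have $\delta_n/\theta_x\ge c\sqrt k$. Splitting the sum at $k_0$ and $k$ gives
\[
\Psi(\delta_n)\le C\Big(\frac{k_0^{1-\kappa/2}}{\sqrt n}+\frac{k^{1-\kappa/2}}{\sqrt{n\log n}}+k^{1-\kappa}\Big)\le C\delta_n .
\]
Conversely, each term with $k\le x\le2k$ is at least $ck^{-\kappa}$.
\end{proof}

\subsection{Comparison to the naive estimator}

For heavy tails the PML converges strictly faster than the naive estimator. Fix any $\theta$ with $\theta_x\asymp x^{-\kappa}$, $1<\kappa<2$, and let $D$ be the number of observed species. Then $\|\hf-\theta\|_1\ge\sum_{x>D}\theta_x\asymp D^{1-\kappa}$, while $ED\le\sum_x\min(1,\mu_x)=O(n^{1/\kappa})$. By Jensen's inequality the risk of $\hf$ is at least of order $n^{-(1-1/\kappa)}$, and Corollary \ref{cor:power} gives
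\[
\frac{E\|\hth-\theta\|_1}{E\|\hf-\theta\|_1}=O\big((\log n)^{-(1-1/\kappa)}\big).
\]
For light tails the two estimators behave alike. We begin with a bound that holds for every sample.

\begin{proposition}\label{prop:naive}
For every $N$ and every PML,
\begin{equation}\label{eq:naive}
n\|\hth-\hf\|_1\le\lambda_0+\sum_xE^*|Y_x-\lambda_x|\le32\sum_i\sqrt{N_i}.
\end{equation}
Consequently $P^{n,\theta}\big(\|\hth-\theta\|_1>34(\bar\eps_n(\theta)+t)\big)\le e^{-2nt^2}$ for all $t>0$.
\end{proposition}

\begin{proof}
The partition $N$ is $T(Y_1,Y_2,\dots)$ with $Y_0$ ones appended, so the first inequality follows from \eqref{eq:contr}. Lemma \ref{lem:sub}, and Lemma \ref{lem:weight} for the weight $u\wedge\sqrt u$, give
\begin{equation}\label{eq:coord}
E^*|Y_x-\lambda_x|\le2(\lambda_x\wedge\sqrt{\lambda_x})\le32E^*\sqrt{Y_x}.
\end{equation}
Since $Y_0+\sum_x\sqrt{Y_x}=\sum_i\sqrt{N_i}$, this proves \eqref{eq:naive}. It follows that $n\|\hth-\theta\|_1\le\sum_x(|X_x-\mu_x|+32\sqrt{X_x})$. This sum has mean at most $34n\bar\eps_n(\theta)$, and one animal changes it by at most $34$.
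\end{proof}

Thus for fixed $\delta$ and large $n$, the probability in \eqref{eq:agz} is at most $e^{-cn\delta^2}$, with no dependence on $r$ in the exponent.

We shall use the law of the iterated logarithm in the following form \cite{kuelbs,lt}. Let $S_n$ be the partial sums of i.i.d.\ bounded centred random elements of a separable Banach space, and suppose that $S_n/\sqrt{n\log\log n}\to0$ in probability. Then, almost surely, $\limsup\|S_n\|/\sqrt{2n\log\log n}$ equals the supremum of $(E\,\ell(S_1)^2)^{1/2}$ over the linear functionals $\ell$ of norm at most one.

\begin{theorem}\label{thm:limit}
Let $\theta$ be proper with $\sum_x\sqrt{\theta_x}<\infty$, and write $\theta(A)=\sum_{x\in A}\theta_x$.

$(i)$ Almost surely,
\[
\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\;\|\hth-\theta\|_1=2\sup_{A\subset\mathbb N}\sqrt{\theta(A)(1-\theta(A))}.
\]

$(ii)$ If the positive $\theta_x$ are distinct, then $\sqrt n\,\|\hth-f^{(n)}\|_1\to0$ in probability, and $\sqrt n(\hth-\theta)$ converges in distribution in $\ell^1$ to a centred Gaussian sequence with covariances $\theta_x1\{x=y\}-\theta_x\theta_y$.
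\end{theorem}

\begin{proof}
Call $x$ \emph{tied} if $\theta_x=\theta_y$ for some $y\ne x$, $y\ge1$. We first show that, almost surely,
\begin{equation}\label{eq:tied}
\limsup_{n\to\infty}\sqrt n\,\|\hth-\hf\|_1\le\sum_{x\text{ tied}}\sqrt{\theta_x}.
\end{equation}
The sequence $W_n=\sum_x\sqrt{X_x/n}$ is a reverse supermartingale, being a sum of concave functions of reverse martingales, and $EW_n\le\sum_x\sqrt{\theta_x}$. It therefore converges almost surely. By Fatou's lemma the limit is at least $\sum_x\sqrt{\theta_x}$ and its mean is at most that number, so the two are equal. We work on the event of probability one where $W_n\to\sum_x\sqrt{\theta_x}$, $\hf\to\theta$ and $\hth\to\theta$.

For fixed $x$, Lemma \ref{lem:sub} shows that $E^*(Y_x/n-\theta_x)^2\to0$, and so $E^*\sqrt{Y_x/n}\to\sqrt{\theta_x}$. By \eqref{eq:coord}, for each $r$,
\[
\frac1{\sqrt n}\Big(\lambda_0+\sum_{x>r}E^*|Y_x-\lambda_x|\Big)\le32\Big(W_n-\sum_{x\le r}E^*\sqrt{Y_x/n}\Big)\longrightarrow32\sum_{x>r}\sqrt{\theta_x}.
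\]
For a tied $x\le r$ we use $E^*|Y_x-\lambda_x|\le\sqrt{\lambda_x}=\sqrt n(\sqrt{\theta_x}+o(1))$. If $x$ is not tied, there is $\eta>0$ such that, for large $n$, $|N_i-\lambda_x|\ge\eta n$ for all $i\ne x$. Since $Y_x$ is one of the $N_i$, Chebyshev's inequality gives $P^*(Y_x\ne N_x)\le1/(\eta^2n)$. Hence $E^*|Y_x-\lambda_x|\le2E^*|Y_x-N_x|\le2/\eta^2$. Inserting these bounds in \eqref{eq:naive} and letting $r\to\infty$ proves \eqref{eq:tied}.

By \eqref{eq:tied} it is enough to prove both assertions for $\hf$. For all $n$ and all $r\ge0$,
\begin{equation}\label{eq:tails}
\sqrt n\,E\sum_{x>r}|f^{(n)}_x-\theta_x|\le\sum_{x>r}\sqrt{\theta_x}.
\end{equation}
Consider indices $r$ with $\theta_r>\theta_{r+1}$. They are unbounded if the support is infinite, and otherwise the largest is the size of the support. For each such $r$, almost surely for all large $n$, the sorting of $f^{(n)}$ moves the first $r$ coordinates only within groups on which $\theta$ is constant. Then, using \eqref{eq:contr},
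\[
\sum_{x\le r}|f^{(n)}_x-\theta_x|\le\|\hf-\theta\|_1\le\|f^{(n)}-\theta\|_1 .
\]
By \eqref{eq:tails} the law of the iterated logarithm applies to both outer terms. On the right, its constant is the largest standard deviation under $\theta$ of a function $\mathbb N\to[-1,1]$. By convexity it suffices to consider functions with values $\pm1$, which gives the constant in $(i)$. On the left the function must vanish beyond $r$, and the constant increases to the same value as $r$ increases. This proves $(i)$.

In $(ii)$ the first $r$ coordinates are eventually not moved at all, and then $\|\hf-f^{(n)}\|_1\le2\sum_{x>r}|f^{(n)}_x-\theta_x|$ by \eqref{eq:contr}. So \eqref{eq:tails} shows that $\sqrt n\|\hf-f^{(n)}\|_1\to0$ in probability. The convergence of $\sqrt n(f^{(n)}-\theta)$ in $\ell^1$ follows from the multivariate central limit theorem and \eqref{eq:tails}.
\end{proof}

\section{Discussion}\label{sec:disc}

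The rate $n^{-1/4}$ is not a limitation of the PML, and for the $L_1$ error neither is $n^{-1/3}$. When $\sum\sqrt{\theta_x}<\infty$ and $\theta_1<1$, the exact almost sure rate is $\sqrt{n^{-1}\log\log n}$. For power law tails with $\kappa<2$ the PML is faster than the naive estimator. Over every nondegenerate tail class it attains the minimax rate, with no tuning parameter and no knowledge of the class.

\begin{remark}
In \cite{agz} the almost sure rate $n^{-\alpha}$, for every $\alpha<1/4$, is stated for regularly varying frequencies with any index $\kappa>1$. For $\kappa<4/3$ this is faster than our $\delta_n$. However, when $\delta$ is replaced by $\delta n^{-\alpha}$ in \eqref{eq:agz}, the index $r$ must grow with $n$, and the derivation there does not account for this. For $\theta_x\asymp x^{-\kappa}$ one needs $r\asymp\delta^{-1/(\kappa-1)}$, and \eqref{eq:agz} then gives the rate $n^{-(1-1/\kappa)/4}$. By Corollary \ref{cor:power}, no estimator has risk of smaller order than $\delta_n$ uniformly over $\cC_{\kappa,A}$.
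\end{remark}

\begin{remark}
Theorem \ref{thm:lower} is a statement about classes, the smallest of which consist of the distributions that majorize a given $\theta$. It does not say that the risk of the PML at each single $\theta$ is of exact order $\eps_n(\theta)$. We have not identified the limit law when there are ties. Our proofs concern exact maximizers of the likelihood, and do not cover local maxima found by an EM algorithm.
\end{remark}

\appendix

\section{Approximation of Lipschitz functions}\label{app:approx}

In both appendices we use the probability density $K(t)$ proportional to $(\sin(t/6)/(t/6))^6$. It is even, entire and positive on $[-1,1]$, and for real $t,y$
\begin{equation}\label{eq:K}
|K(t+iy)|\le Ce^{|y|}(1+|t|)^{-6}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
We construct $G$ as an entire function, and recover $g$ from the expansion $e^zG(z)=\sum_jg(j)z^j/j!$. Write
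\[
h(u)=h(\rho)(1-e^{-u/\rho})+e^{-u/\rho}h_1(u),\qquad h_1(u)=h(\rho)+e^{u/\rho}(h(u)-h(\rho)).
\]
Then $h_1(0)=0$, and $h_1$ is $2e$-Lipschitz because $h$ is constant beyond $\rho$.

\emph{Step 1: a fixed resolution.} The function $q(s)=h_1(s^2)/s$, with $q(0)=0$, is odd and $6e$-Lipschitz on $\mathbb R$. For $\beta>0$ define the odd entire function
\[
q_\beta(s)=\int_{\mathbb R}q(t)\,\beta K(\beta(s-t))\,dt-C_0\int_0^sK(\beta t)\,dt .
\]
On the real line the first integral is odd, $6e$-Lipschitz and within $C/\beta$ of $q$. For $s\ge0$ it is therefore within $C\min(s,1/\beta)$ of $q(s)$. The second integral is of exact order $\min(s,1/\beta)$. For a suitable universal $C_0$ we thus have $0\le q(s)-q_\beta(s)\le C\min(s,1/\beta)$ for $s\ge0$.

Putting the derivative on $q$ in the convolution and using \eqref{eq:K}, we get $|q_\beta'(s)|\le Ce^{\beta|\operatorname{Im}s|}$ for complex $s$. Integration from $0$ gives $|q_\beta(s)|\le C|s|e^{\beta|\operatorname{Im}s|}$. Since $sq_\beta(s)$ is even, the relation $G_\beta(s^2)=sq_\beta(s)$ defines an entire function, and $2G_\beta'(s^2)=q_\beta'(s)+q_\beta(s)/s$. With $y=|\operatorname{Im}\sqrt z|$ we conclude that
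\begin{gather}
0\le h_1(u)-G_\beta(u)\le C\min(u,\sqrt u/\beta),\qquad u\ge0,\label{eq:A1}\\
|G_\beta(z)|\le C|z|e^{\beta y},\qquad|G_\beta'(z)|\le Ce^{\beta y},\qquad z\in\mathbb C.\label{eq:A2}
\end{gather}

\emph{Step 2: mixing the resolutions.} Put $\beta(\tau)=\frac12\sqrt{\log(e+\rho\tau)}$ and
\[
G(z)=h(\rho)(1-e^{-z/\rho})+e^{-z/2}G_{\beta(1/2)}(z)+\int_{1/\rho}^{1/2}ze^{-\tau z}G_{\beta(\tau)}(z)\,d\tau .
\]
Then $g(0)=G(0)=0$. Since $e^{-u/2}+\int_{1/\rho}^{1/2}ue^{-\tau u}d\tau=e^{-u/\rho}$, it follows from \eqref{eq:A1} that
\[
0\le h(u)-G(u)\le C\min\Big(u,\frac{\sqrt u}{\beta(1/2)}\Big)+C\int_{1/\rho}^{1/2}ue^{-\tau u}\min\Big(u,\frac{\sqrt u}{\beta(\tau)}\Big)d\tau .
\]
The first term is at most $C\omega(u)$: if $u\ge1/\rho$ then $L(u)\le C\beta(1/2)^2$, and if $u<1/\rho$ then $uL(u)\le C$, so that $\omega(u)\ge cu$. For the second term, the inequality $e+\rho/u\le(e+\rho\tau)(1+1/(\tau u))$ gives
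\[
L(u)\le4\beta(\tau)^2\{1+\log(1+1/(\tau u))\}.
\]
The integral is therefore at most $2\omega(u)\int_0^\infty e^{-t}\{1+\log(1+1/t)\}^{1/2}dt\le C\omega(u)$.

\emph{Step 3: the increments.} We have $e^zG'(z)=\sum_j(g(j+1)-g(j))z^j/j!$. For $j=0$, \eqref{eq:A2} gives $|G'(0)|\le C\le Cb(1)$. Let $j\ge1$. On the circle $z=je^{i\vartheta}$, $|\vartheta|\le\pi$, we have $y=\sqrt j\,|\sin(\vartheta/2)|$ and $\operatorname{Re}z=j-2y^2$. The formulae of Cauchy and Stirling give
\[
|g(j+1)-g(j)|\le C\sqrt j\int_{-\pi}^\pi e^{-2y^2}|G'(z)|\,d\vartheta .
\]
For $1/\rho\le\tau\le1/2$,
\[
e^{-2y^2}\,|e^{-\tau z}|\,e^{\beta(\tau)y}\le e^{-\tau j}e^{-y^2+\beta(\tau)y}\le e^{-\tau j}e^{\beta(\tau)^2/2}e^{-y^2/2}\le C(\rho\tau)^{1/8}e^{-\tau j}e^{-y^2/2}.
\]
Also $\sqrt j\int_{-\pi}^\pi e^{-y^2/2}d\vartheta\le C$, because $y\ge\sqrt j\,|\vartheta|/\pi$. Differentiating the three terms of $G$ and using \eqref{eq:A2}, we obtain
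\[
|g(j+1)-g(j)|\le C\Big(e^{-j/\rho}+\rho^{1/8}je^{-j/2}+\int_{1/\rho}^\infty j(1+\tau j)(\rho\tau)^{1/8}e^{-\tau j}\,d\tau\Big).
\]
The substitution $t=\tau j$ bounds the integral by $C(\rho/j)^{1/8}e^{-j/(2\rho)}$. Each of the three terms is thus at most $Cb(j)$, and $b(j)\le2b(j+1)$.
\end{proof}

\section{The minimax lower bound}\label{app:lower}

We prove the first inequality of Theorem \ref{thm:lower}. It is enough to show that, for every $\theta\in\cC$,
\begin{equation}\label{eq:two}
\cR_n(\cC)\ge c(1-\theta_1)n^{-1/2}\qquad\text{and}\qquad\cR_n(\cC)\ge c\,\eps_n(\theta)-Cn^{-1/2}.
\end{equation}
Indeed, if $\eta>0$ the first bound gives $n^{-1/2}\le C\cR_n(\cC)/\eta$, and we insert this in the second.

For the first bound let $p=(1-\theta_1)/2$, which we may assume positive, and $p'=p(1-1/(2\sqrt n))$. Both $(1-p,p)$ and $(1-p',p')$ belong to $\cC$, and their distance is $p/\sqrt n$. The Kullback--Leibler divergence between samples of size $n$ from them is at most $n(p-p')^2/(p(1-p))\le1/4$. By Pinsker's inequality the total variation distance is below $1/2$, and the usual two point argument applies.

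For the second bound let $\rho=n\eps_n(\theta)$ and define $L,\omega$ by \eqref{eq:omega}, so that $\sum_x\omega(\mu_x)=\rho$. We construct a random list $v$ of Poisson intensities for which $Tv$ is hard to estimate.

\emph{Step 1: levels and cells.} For each \emph{level} $U\in\{4^l:l\in\mathbb Z\}$ let $k_U=\#\{x\ge2:U\le\mu_x<4U\}$. Then $\sum_Uk_UU\le n$ and $k_U\omega(U)\le\rho$. Since $\omega(\mu_1)\le\sqrt n$ and $\omega(4U)\le4\omega(U)$, we can keep finitely many levels, all with $k_U\ge1$, such that
\begin{equation}\label{eq:levels}
\sum_Uk_U\omega(U)\ge(\rho-\sqrt n)/8 .
\end{equation}
We choose below a small universal constant $\gamma\le1/2$, and then a large universal constant $m_0\ge3$. At level $U$ put
\[
R=\gamma\sqrt U,\qquad w=\min(1,R),\qquad J=\lfloor R/w\rfloor\ge c\max(1,\sqrt U).
\]
The \emph{cells} of this level are the $J$ intervals $I=[s_0^2,(s_0+w)^2)$ with $s_0=R+iw$, $0\le i<J$. They lie in $[R^2,4R^2)$, so the cells of all levels are disjoint.

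To each cell that we use we attach a fixed number $m$ of species with random intensities, independently for different cells. Their total intensity will be at most $mU$ and will have variance at most $CmU$. At most $k_U$ species are used at level $U$. For each species we observe a Poisson count. The \emph{risk of a cell} is the Bayes risk, in the norm of $L_1(I)$, for estimating the counting function $M$ of its $m$ intensities from its $m$ counts. In Steps 2 and 3 we make the risks of the cells at level $U$ add up to at least $ck_U\omega(U)$.

\emph{Step 2: levels with $k_U<m_0J$.} Use $\min(k_U,J)\ge k_U/m_0$ cells, each with $m=1$. The intensity is $s_0^2$ or $(s_0+w/2)^2$, with equal probabilities. It is at most $4R^2\le U$, and its variance is at most $CR^2w^2\le CU$. The two Poisson laws have Hellinger affinity $e^{-w^2/8}\ge e^{-1/8}$, and so total variation distance at most $1/2$. The two counting functions are at distance at least $Rw$ in $L_1(I)$. The risk of the cell is therefore at least $Rw/4\ge c\min(U,\sqrt U)\ge c\,\omega(U)$.

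\emph{Step 3: levels with $k_U\ge m_0J$.} Use all $J$ cells, each with $m=\lfloor k_U/J\rfloor\ge m_0$. For a given cell put
\[
\beta=30\big(w^{-1}+\sqrt{\log m}\big),\qquad p(s)=w^{-1}K((s-s_0)/w),\qquad p_\pm(s)=p(s)(1\pm\cos\beta s).
\]
Shifting the line of integration to $\operatorname{Im}s=y>0$ and using \eqref{eq:K} gives $|\int p(s)e^{i\beta s}ds|\le Ce^{y/w-\beta y}$. Letting $y\to\infty$ shows that the integral vanishes, so $p_\pm$ are probability densities.

Choose a sign $\xi$ uniformly, draw $s_1,\dots,s_m$ independently from $p_\xi$, and take $s_1^2,\dots,s_m^2$ as provisional intensities. Since $p_\pm\le2p$ and $K$ has a finite fourth moment, under either sign
\[
Es_1^2\le CR^2,\qquad E(s_1^2-s_0^2)^2\le CR^2w^2\le CU .
\]
The same shift of contour gives $\int s^2p(s)e^{i\beta s}ds=0$, so $Es_1^2$ does not depend on the sign. Hence $\sum_is_i^2$ has unconditional variance at most $CmU$. Fix $\gamma$ so that $Es_1^2\le U/100$. If $\sum_is_i^2>mU$, scale the provisional intensities down to have total $mU$; otherwise keep them. Under either sign the scaling occurs with probability at most $1/100$. It does not increase the variance of the total, since $t\mapsto t\wedge mU$ is $1$-Lipschitz.

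We first show that the sign cannot be detected. Let $\pi_j(s)=e^{-s^2}s^{2j}/j!$. For real $s,y$ we have $\sum_j|\pi_j(s+iy)|=e^{2y^2}$. Without the scaling, the total variation distance between the two laws of one count is thus at most
\[
\sum_j\Big|\int\pi_j(s)p(s)e^{i\beta s}ds\Big|\le Ce^{2y^2+y/w-\beta y}\le Cm^{-28},
\]
where we shifted the contour by $y=\sqrt{\log m}$. For all $m$ counts, and with the scaling, the distance is at most $Cm^{-27}+2/100\le3/100$ if $m_0$ is large. So every test of $\xi$ errs with probability at least $0.48$.

Next we show that the sign affects the counting function. Let $F_\pm(u)$ be the probability under $p_\pm$ that $s_1^2>u$, and let $\Phi(s)=F_+(s^2)-F_-(s^2)$. For $s>0$,
\[
\Phi'(s)=-2\{p(s)+p(-s)\}\cos\beta s .
\]
On $[s_0,s_0+w]$ we have $p\ge c/w$. Since $\beta w\ge30$, this interval contains at least $c\beta w$ disjoint intervals of length $2\pi/(3\beta)$ on which $\cos\beta s\ge1/2$. On each of them $\Phi'\le-c/w$, so that the integral of $|\Phi|$ is at least $c/(w\beta^2)$. As $du=2s\,ds\ge2R\,ds$, we get
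\[
\Delta:=m\int_I|F_+-F_-|\,du\ge c\,mR/\beta .
\]
The counting function of the provisional intensities is binomial at each point, given $\xi$. Its expected distance from $mF_\xi$ in $L_1(I)$ is therefore at most
\[
\sqrt m\,|I|\le4\sqrt m\,Rw\le C\Delta\,(1+\sqrt{\log m})/\sqrt m .
\]
If $m_0$ is large, it follows that with probability at least $0.98$ there is no scaling and $M$ is at distance less than $\Delta/4$ from $mF_\xi$.

Given an estimate of $M$, test $\xi$ by choosing the nearer of $mF_+$ and $mF_-$. On the event just described, the test is correct if the estimation error is below $\Delta/4$. So the error is at least $\Delta/4$ with probability at least $0.46$, and the risk of the cell is at least $\Delta/10$. Since $Jm\ge k_U/2$, the risks at this level add up to at least
\[
c\,k_UR/\beta\ge c\,k_U\min\{U,\sqrt{U/\log m}\}.
\]
This is at least $ck_U\omega(U)$, because
\[
m\le\frac{k_U}J\le\frac{C\rho}{\omega(U)\max(1,\sqrt U)}\le C\,\frac\rho U\sqrt{L(U)}
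\]
implies $\log m\le CL(U)$.

\emph{Step 4: adding the cells.} Let $v$ consist of the intensities of all the cells and one further intensity equal to $2n$. Then $2n\le|v|\le3n$ and $\operatorname{Var}|v|\le Cn$. For any ordered estimate $\tilde v$, \eqref{eq:contr} gives
\[
\|\tilde v-Tv\|_1\ge\sum_I\int_I|M_{\tilde v}-M_v|\,du .
\]
For a given cell, condition on the intensities and counts of all other species, which are independent of that cell. Subtracting their counting function from $M_{\tilde v}$ gives an estimate of the counting function of the cell. So the expectation of each integral is at least the risk of its cell, and \eqref{eq:levels} yields
\begin{equation}\label{eq:bayes}
E\|\tilde v-Tv\|_1\ge c(\rho-\sqrt n).
\end{equation}

\emph{Step 5: return to the sampling model.} We claim that $\phi=Tv/|v|$ always belongs to $\cC$. Since
\[
\sum_{x>r}\phi_x=\sup_{t\ge0}\Big\{\sum_x\phi_x\wedge t-rt\Big\},
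\]
condition \eqref{eq:major} follows if $\sum_x\phi_x\wedge t\le\sum_x\theta_x\wedge t$ for all $t\ge0$. For $t\ge\theta_1$ the right side is one. For $t<\theta_1$, the species of intensity $2n$ contributes at most $t=\theta_1\wedge t$ to the left side. The species of level $U$ contribute at most $k_U\min(t,U/n)$, which is at most the contribution of the corresponding $k_U$ coordinates of $\theta$. This proves the claim.

Let $\tilde\theta$ be any estimator for samples of size $n$. Given $v$ and the total count, the animals in the Poisson experiment, taken in random order, form an i.i.d.\ sample with ordered frequencies $\phi$. By Chebyshev's inequality there are fewer than $n$ of them with probability at most $2/n$. In that case put $\tilde v=0$. Otherwise apply $\tilde\theta$ to the first $n$ and put $\tilde v=(E|v|)\,\tilde\theta$. Then
\[
E\|\tilde v-Tv\|_1\le3n\sup_{\phi\in\cC}E\|\tilde\theta-\phi\|_1+\sqrt{\operatorname{Var}|v|}+6 .
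\]
Together with \eqref{eq:bayes}, this proves the second bound in \eqref{eq:two}. \qed

\end{document}
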